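# A Darboux Theorem for Subdifferentials and the Connectedness of the Approximate Subdifferential

Claude

*Autonomous unpublished manuscript*

*Abstract:* We prove a Darboux theorem for subgradients. If the Fréchet subdifferential of a real function on a connected open subset of an Asplund space is nonempty and bounded at every point, then its graph is connected in the norm topology. Neither condition can be dropped. The theorem comes from an alternative which holds for all real-valued lower semicontinuous functions on domains in spaces with separable dual. On the interface between two separated parts of the graph, either the subdifferential is generically empty, or at some point the function rises into a half-space with infinite slope. For locally Lipschitzian functions on $\mathbb R^p$ we deduce that Mordukhovich's approximate subdifferential is connected as soon as Dini subgradients exist outside countably many Lipschitz graphs of codimension two. For $p\ge2$, the approximate subdifferentials of continuous functions with everywhere nonempty and bounded Dini subdifferential are exactly the continua and the nonempty closed sets without bounded components.

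*Key Words:* Approximate subdifferential, Fréchet subdifferential, Darboux property, connectedness, variational principles.

## 1 Introduction

The approximate subdifferential $\partial_a f$ of Mordukhovich [13] and Ioffe [10] consists of limits of Dini subgradients and need not be connected. Henrion [7] showed that minima of linear functions already produce every topological type of a nonempty compact subset of $\mathbb R^p$, and he continued this study in Hilbert space [8]. He also looked for conditions on the Dini subdifferential $\partial^-f$ which make $\partial_af(z)$ connected. His condition requires $\partial^-f(z)$ to be compact and to meet all nonempty neighbouring values of $\partial^-f$. As he proved himself, for Lipschitzian functions it holds only if $\partial_af(z)=\partial^-f(z)$, that is, in a convex situation ([7], Lemma 3.1).

We show that no relation between neighbouring values is needed. For a Lipschitzian function it is enough that Dini subgradients *exist* near $z$. The reason is a Darboux property of $\partial^-f$ itself, before any limits are taken. On a domain in an Asplund space, the graph of $\partial^-f$ is connected whenever all its values are nonempty and bounded (Theorem 3.2).

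The closest earlier results concern derivatives. Malý [11] extended Darboux's theorem to the range of a Fréchet derivative, and Holický, Weil and Zajíček [9] obtained connectedness of its graph. Theorem 3.2 contains these statements for open domains in Asplund spaces. For convex functions on Hilbert space, connectedness of the graph follows from Minty's parametrization [12]. For Clarke regular Lipschitzian functions on $\mathbb R^p$ it follows from upper semicontinuity. In general, however, $\partial^-f$ is neither single-valued nor monotone, and its graph is not closed.

As in the case of derivatives, we start with a Baire category argument. The new difficulty is that a functional which satisfies the subgradient inequality up to a small error may be far from every true subgradient at that point. We overcome it by applying Ekeland's principle on a complete space of smooth functions touching $f$ from below. Forcing convergence by almost maximizing a slope is an idea familiar from Preiss' differentiability theorem [14].

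## 2 Basic Definitions and Properties

Let $X$ be a real Banach space, $U\subseteq X$ a nonempty connected open set and $f:U\to\mathbb R$. The dual $X^*$ always carries the norm topology.

**Definition 2.1 (subdifferentials):** For $x\in U$ put

$$\partial^-f(x)=\Big\{q\in X^*\ \Big|\ \liminf_{v\to0}\frac{f(x+v)-f(x)-\langle q,v\rangle}{\|v\|}\ge0\Big\},$$

and let $\Gamma=\{(x,q)\mid x\in U,\ q\in\partial^-f(x)\}$. This is the Fréchet subdifferential with its graph. For $X=\mathbb R^p$ it coincides with the Dini subdifferential used in [7], and the approximate subdifferential is

$$\partial_af(z)=\{\lim q_n\mid (x_n,q_n)\in\Gamma,\ x_n\to z,\ f(x_n)\to f(z)\}.$$

For $q\in X^*$ and $c>0$ we shall use the convex cone

$$C(q,c)=\{v\in X\setminus\{0\}\mid\langle q,v\rangle\ge c\|v\|\}.$$

**Definition 2.2 (wall point):** A point $x\in U$ is a *wall point* of $f$ if there is $\nu\in X^*\setminus\{0\}$ such that, for every $c>0$,

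$$\frac{f(x+v)-f(x)}{\|v\|}\to+\infty\quad\text{as }v\to0,\ v\in C(\nu,c).$$

**Definition 2.3 (thin set):** A *Lipschitz hypersurface* in $\mathbb R^p$ is the graph of a Lipschitzian function over a hyperplane. A set is *thin* if it is covered by countably many sets, each of which is closed and nowhere dense relative to some Lipschitz hypersurface.

Countable unions of Lipschitz graphs of codimension two are thin.

**Example 2.1:** For $f(x)=-|x|$ the range of $\partial^-f$ is $\{-1,1\}$, and $\partial^-f(0)$ is empty. Now consider

$$f(x,y)=e^x\sqrt{\max\{y,0\}},\qquad |x|<1 .$$

Here $\partial^-f(x,y)=\{(0,0)\}$ for $y<0$ and $\partial^-f(x,0)=\{0\}\times[0,\infty)$. For $y>0$ the product of the two partial derivatives is $e^{2x}/2>e^{-2}/2$. So $f$ is continuous and has subgradients everywhere, but their range is disconnected. All points $(x,0)$ are wall points.

Two properties follow directly from the definitions.

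1. The set $\partial^-f(x)$ is convex. If it is nonempty, then $f$ is lower semicontinuous at $x$.
2. At a wall point, $\partial^-f(x)$ is empty or unbounded. Indeed, let $q\in\partial^-f(x)$ and $t\ge0$. The quotient in Definition 2.1, formed with $q+t\nu$, tends to $+\infty$ inside $C(\nu,c)$ and has lower limit at least $-tc$ outside. Since $c$ is arbitrary, $q+t\nu\in\partial^-f(x)$.

If $X^*$ is separable, then $X$ has an equivalent norm whose square is $C^1$ [5], and we always use such a norm. Let $\mathcal C$ be the Banach space of Lipschitzian $C^1$ functions on $X$ modulo constants, with $\|\varphi\|=\sup_x\|\varphi'(x)\|$. For separable $X^*$ the following facts are available.

3. One has $q\in\partial^-f(x)$ if and only if $f-\psi$ has a local minimum at $x$ for some function $\psi$ which is $C^1$ near $x$ and satisfies $\psi'(x)=q$ [5].
4. (Smooth variational principle [2], [5].) Let $h$ be lower semicontinuous and bounded below on a closed ball, and let $\mu>0$. Then $h-\varphi$ attains its minimum over the ball for some $\varphi\in\mathcal C$ with $\|\varphi\|<\mu$.
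5. If this ball has centre $y$ and radius $r$, and if $h(y)\le\inf h+\alpha r$ with $\alpha>0$, then $h$ has a subgradient of norm at most $5\alpha$ at an interior point. To see this, apply property 4 to $h+2\alpha\|\cdot-y\|^2/r$ with $\mu=\alpha$; the minimum cannot lie on the boundary. In particular, a lower semicontinuous $f$ has subgradients on a dense subset of $U$.

We also need two general results.

6. (Ekeland's principle [6].) Let $J$ be continuous and bounded below on a complete metric space $(M,d)$, and let $m_0\in M$. Then there is $m\in M$ with $J(m)\le J(m_0)$ and $J(m')\ge J(m)-\frac14d(m,m')$ for all $m'\in M$.
7. (Separable reduction [3].) Let $X$ be an Asplund space, i.e. let all its separable subspaces have separable duals. Every separable subspace is then contained in a closed separable subspace $Y$ with the following property. There is a subspace $Z\subseteq X^*$ such that restriction to $Y$ is an isometry of $Z$ onto $Y^*$ and
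$$(\partial^-f(x)\cap Z)|_Y=\partial^-f(x)|_Y=\partial^-(f|_{U\cap Y})(x)\qquad\forall x\in U\cap Y .$$

## 3 Results

Up to and including Theorem 3.1 we assume that $X^*$ is separable, that $f$ is lower semicontinuous, and that

$$\Gamma=\Gamma_1\cup\Gamma_2\quad\text{with }\Gamma_1,\Gamma_2\text{ nonempty, disjoint and closed in }\Gamma. \tag{1}$$

Let $P_i$ be the projection of $\Gamma_i$ to $U$. By property 1, $P_1\cap P_2=\emptyset$. Put

$$F=U\cap\operatorname{cl}P_1\cap\operatorname{cl}P_2,\qquad\Omega_1=U\setminus\operatorname{cl}P_2,\qquad\Omega_2=U\setminus\operatorname{cl}P_1 .$$

We call $F$ the *interface*. It is a Baire space. It is nonempty because $P_1\cup P_2$ is dense in the connected set $U$. The open sets $\Omega_1,\Omega_2$ partition $U\setminus F$, so every connected subset of $U\setminus F$ lies in one of them.

The first lemma shows that a subgradient from $\Gamma_i$ leaves some room in any cone which avoids $P_i$.

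**Lemma 3.1:** *Let $(x,q)\in\Gamma_i$, $a\in X^*$ and $0<c<c'$. Suppose that $x+v\notin P_i$ for all small $v\in C(a,c)$. Then there is $m>0$ with*

$$f(x+v)-f(x)-\langle q,v\rangle\ge m\|v\|\quad\text{for all small }v\in C(a,c').$$

*Proof:* Denote the left-hand side by $h(v)$ and put $\beta=(c'-c)/(\|a\|+c)$. For $v\in C(a,c')$ and $\|w\|\le\beta\|v\|$ we have $\langle a,v+w\rangle\ge c(1+\beta)\|v\|$, hence $v+w\in C(a,c)$.

If the assertion fails, there are $v_n\to0$ in $C(a,c')$ with $h(v_n)\le\|v_n\|/n$. Since $q\in\partial^-f(x)$, we have $h\ge-o(\|v_n\|)$ on the ball of radius $\beta\|v_n\|$ around $v_n$. Property 5 yields pairs $(y_n,q_n)\in\Gamma$ which converge to $(x,q)$ and satisfy $y_n-x\in C(a,c)$. For large $n$ they belong to $\Gamma_{3-i}$. This contradicts (1). □

Next we use such room to increase subgradients without leaving $\Gamma_i$. No uniformity of $m$ will be required.

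Let $B\subseteq U$ be a closed ball with centre $x_0$ and radius $\rho\le1$. Let $\psi_0$ be $C^1$ on a neighbourhood of $B$, let $x_0$ minimize $f-\psi_0$ over $B$, and let $(x_0,\psi_0'(x_0))\in\Gamma_i$. Fix $\nu\in X^*$ with $\|\nu\|=1$, $\kappa\in(0,1)$ and $\eta\in(0,\rho)$. Put

$$D=\{d\in X^*\mid\|d-\nu\|\le\kappa\},\qquad\mathcal K=\{\chi\in\mathcal C\mid\chi'(y)\in\mathbb R_+D\ \ \forall y\in X\}.$$

The set $\mathcal K$ is a closed convex cone, and its members are nondecreasing in all directions from $C(\nu,\kappa)$. Let $M$ be the set of triples $(x,\varphi,\chi)\in B\times\mathcal C\times\mathcal K$ such that, with $\psi=\psi_0+\varphi+\chi$,

$$\|x-x_0\|+\|\varphi\|\le\eta,\qquad x\text{ minimizes }f-\psi\text{ over }B,\qquad(x,\psi'(x))\in\Gamma_i. \tag{2}$$

**Lemma 3.2:** *Suppose that for every triple in $M$ there is $m>0$ with*

$$f(x+v)-f(x)-\langle\psi'(x),v\rangle\ge m\|v\|\quad\text{for all small }v\in C(\nu,\kappa). \tag{3}$$

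*Then $\|\chi'(x)\|$ is unbounded on $M$.*

*Proof:* Equip $M$ with the sum of the three distances. The minimum property in (2) passes to limits because $f$ is lower semicontinuous. The limit point is interior to $B$, so the limit pair $(x,\psi'(x))$ lies in $\Gamma$, and then in $\Gamma_i$ by (1). Thus $M$ is complete. It contains $(x_0,0,0)$.

Since $\kappa<1$, there is $e\in X$ with $\langle d,e\rangle\ge1$ for all $d\in D$. Assume that $\langle\chi'(x),e\rangle\le T$ on $M$ for some $T>0$. Put $L=2T/\eta$ and

$$J(x,\varphi,\chi)=L\,(\|x-x_0\|+\|\varphi\|)-\langle\chi'(x),e\rangle .$$

Let $(x,\varphi,\chi)$ be the triple given by property 6 with $m_0=(x_0,0,0)$. From $J(x,\varphi,\chi)\le0$ we get $\|x-x_0\|+\|\varphi\|\le\eta/2$. We shall construct a triple which violates Ekeland's inequality.

The function $h=f-\psi-(f-\psi)(x)$ is nonnegative on $B$. By (3) there are $m,r>0$ with $h(x+v)\ge m\|v\|$ for $v\in C(\nu,\kappa)$, $\|v\|\le r$. Choose $s\in(0,\min\{m,\eta\})$ so small that all $(y,q)\in\Gamma$ with $\|y-x\|\le4s$ and $\|q-\psi'(x)\|\le4s$ belong to $\Gamma_i$. Put

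$$\delta=\frac{s}{4L+4},\qquad b=\frac{\delta(\sqrt{1+r^2}-1)}{4s},\qquad\theta_\mu(v)=\sqrt{\mu^2+\|v\|^2}-\mu\quad(\mu>0).$$

Each $\theta_\mu$ is $C^1$, with $\|\theta_\mu'\|\le1$ and $|\theta_\mu(v)-\|v\||\le\mu$. Take a $C^1$ function $\lambda$ on $\mathbb R$ with $0\le\lambda'\le1$, $\lambda\le2b$, and $\lambda(t)=t$ for $t\le b$. For $x+v\in B$ we claim that

$$G(x+v):=h(x+v)+\delta\theta_1(v)-s\lambda\big(\langle\nu,v\rangle-\kappa\|v\|\big)\ \ge\ \tfrac\delta2\,\theta_1(v). \tag{4}$$

Indeed, the term $s\lambda(\ldots)$ is nonpositive for $v\notin C(\nu,\kappa)$. It is at most $s\|v\|\le h(x+v)$ for $v\in C(\nu,\kappa)$ with $\|v\|\le r$. It is at most $2sb\le\delta\theta_1(v)/2$ for $\|v\|>r$.

Define $G_\mu$ like $G$, with $\kappa\theta_\mu(v)$ in place of $\kappa\|v\|$. Then $|G_\mu-G|\le s\mu$. By property 4 there is $\varphi_\mu\in\mathcal C$ with $\|\varphi_\mu\|<\mu$ such that $G_\mu-\varphi_\mu$ attains its minimum over $B$ at some $x_\mu$. Since $G(x)=0$, we have $G(x_\mu)\le2s\mu+2\mu$. So (4) gives $x_\mu\to x$ as $\mu\to0$. Put

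$$\tilde\varphi=\varphi-\delta\theta_1(\cdot-x)+\varphi_\mu,\qquad\tilde\chi=\chi+s\lambda\big(\langle\nu,\cdot-x\rangle-\kappa\theta_\mu(\cdot-x)\big).$$

Then $\tilde\chi\in\mathcal K$, $\|\tilde\chi-\chi\|\le2s$ and $\|\tilde\varphi-\varphi\|\le\delta+\mu$. The point $x_\mu$ minimizes $f-\psi_0-\tilde\varphi-\tilde\chi$ over $B$. By the choice of $s$, the triple $(x_\mu,\tilde\varphi,\tilde\chi)$ lies in $M$ for small $\mu$. Moreover, the argument of $\lambda$ at $x_\mu$ is then smaller than $b$, so that $\tilde\chi'(x_\mu)\in\chi'(x_\mu)+sD$. Therefore

$$J(x_\mu,\tilde\varphi,\tilde\chi)-J(x,\varphi,\chi)\le L\delta-s+o(1)\qquad(\mu\to0).$$

By Ekeland's inequality the left-hand side is at least $-\frac14(\delta+2s)-o(1)$. Hence $(L+\frac14)\delta\ge s/2$, which contradicts the definition of $\delta$. □

The cones needed in these lemmas will come from a category argument.

**Lemma 3.3:** *Suppose that $\{x\in F\mid\partial^-f(x)\ne\emptyset\}$ is not meagre in $F$. Then, after subtracting a continuous linear functional from $f$ and possibly interchanging the indices, there are $\varepsilon>0$ and an open ball $V\subseteq U$ with centre $z\in F$ such that*

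$$f(y)\ge f(x)-\varepsilon\|y-x\|\qquad\forall x\in F\cap V,\ y\in V, \tag{5}$$

$$(y,q)\in\Gamma,\quad y\in V,\quad\|q\|\le50\varepsilon\quad\Rightarrow\quad(y,q)\in\Gamma_1. \tag{6}$$

*Proof:* Let $a$ range over a countable dense subset of $X^*$, $\varepsilon$ over the positive rationals, $n$ over $\mathbb N$ and $i$ over $\{1,2\}$. For each choice consider the set of those $x\in F$ for which every $y$ with $\|y-x\|<1/n$ lies in $U$ and satisfies both

$$f(y)\ge f(x)+\langle a,y-x\rangle-\varepsilon\|y-x\|$$

and $(y,q)\in\Gamma_i$ for all $q\in\partial^-f(y)$ with $\|q-a\|\le50\varepsilon$.

Since $\Gamma_1$ and $\Gamma_2$ are open in $\Gamma$, these countably many sets cover $\{x\in F\mid\partial^-f(x)\neq\emptyset\}$. So one of them is dense in $F\cap V$ for some open ball $V$ centred in $F$ and of diameter less than $1/n$. Subtract its functional $a$ and call its index $1$. This gives (6), and it gives (5) for a dense set of points $x$. Lower semicontinuity extends (5) to all of $F\cap V$. □

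Assume (5) and (6). Let $(x,q)\in\Gamma$ with $x\in V$ and $\|q\|>2\varepsilon$. For small $v\in C(q,2\varepsilon)$ we have $f(x+v)>f(x)+\varepsilon\|v\|$, and so $x+v\notin F$ by (5). Hence a truncation of the cone $x+C(q,2\varepsilon)$ lies in a single $\Omega_j$. We say that $(x,q)$ *points into* $\Omega_j$.

We call the pair *reversing* if it points into $\Omega_j$ but belongs to $\Gamma_{3-j}$. In this case $x\in P_{3-j}\cap\operatorname{cl}\Omega_j\subseteq F$.

**Lemma 3.4:** *Under (5) and (6) the following hold.*

1. *There is a reversing pair $(x_0,q_0)$ with $\|q_0\|\ge10\varepsilon$.*
2. *Given any such pair, any sufficiently small $\rho>0$ and any $\eta>0$, there is a reversing pair $(x_1,q_1)$ with*

$$\|x_1-x_0\|\le\eta,\qquad\|q_1\|\ge2\|q_0\|,\qquad\Big\|\frac{q_1}{\|q_1\|}-\frac{q_0}{\|q_0\|}\Big\|\le\frac{10\varepsilon}{\|q_0\|}, \tag{7}$$

$$f(x_1+v)\ge f(x_1)+\tfrac35\langle q_0,v\rangle\quad\text{if }v\in C(q_0,5\varepsilon),\ \|x_1+v-x_0\|\le\rho. \tag{8}$$

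*Proof:*

ad 1.: Let $R$ be the radius of $V$. Since $z\in F$, there is a pair in $\Gamma_2$ whose base point is at distance less than $R/8$ from $z$. By (6) its subgradient has norm greater than $50\varepsilon$. If this pair is reversing, we are done. Otherwise it points into $\Omega_2$, so $\Omega_2$ contains an open ball with some radius $r$ and centre $y$, where $\|y-z\|<R/8$.

Let $\theta(x)=\|x-y\|$ outside this ball and $\theta(x)=(\|x-y\|^2+r^2)/(2r)$ inside. Then $\theta$ is $C^1$ and $\|\theta'\|\le1$. By (5) and property 4 there is $\varphi\in\mathcal C$ with $\|\varphi\|<\varepsilon$ such that

$$g=f+20\varepsilon\theta-\varphi$$

attains its minimum over $\{\|\cdot-z\|\le R/2\}$ at some point $x$. On the boundary of this set, $g-g(z)\ge-\varepsilon R+5\varepsilon R>0$. So $x$ is interior, and $q=\varphi'(x)-20\varepsilon\theta'(x)\in\partial^-f(x)$.

By (6), $(x,q)\in\Gamma_1$. Thus $x\notin\Omega_2$ and $\|x-y\|\ge r$, which gives

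$$\langle q,y-x\rangle\ge19\varepsilon\|y-x\|.$$

The half-open segment $(x,y]$ avoids $F$. Indeed, a point $x'\in F$ on it would have $\|x'-y\|\ge r$, and (5) would give $g(x')\le g(x)-18\varepsilon\|x'-x\|$. So the segment lies in $\Omega_2$. Hence $(x,q)$ is reversing, and $\|q\|\ge19\varepsilon$.

ad 2.: Let $(x_0,q_0)\in\Gamma_i$, and take $\psi_0$ from property 3. Let $\rho\le1$ be so small that the closed ball $B$ of radius $\rho$ around $x_0$ lies in $V$, that $x_0$ minimizes $f-\psi_0$ over $B$, and that $\|\psi_0'-q_0\|\le\varepsilon$ on $B$. Put

$$\nu=q_0/\|q_0\|,\qquad\kappa=5\varepsilon/\|q_0\|\le\tfrac12,\qquad C=C(\nu,\kappa)=C(q_0,5\varepsilon).$$

Fix $y_0\in B$ with $y_0-x_0\in\operatorname{int}C$. Decrease $\eta$ so that $\eta<\min\{\varepsilon,\rho\}$ and $y_0-x\in C$ whenever $\|x-x_0\|\le\eta$. Form $M$ as in (2).

For a triple in $M$, $y\in B$ and $v\in C$ we have

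$$\langle\psi'(y),v\rangle\ge\langle q_0,v\rangle-2\varepsilon\|v\|\ge\tfrac35\langle q_0,v\rangle\ge3\varepsilon\|v\|. \tag{9}$$

Together with the minimum property this gives

$$f(x+v)-f(x)\ge\tfrac35\langle q_0,v\rangle\ge3\varepsilon\|v\|\qquad(v\in C,\ x+v\in B). \tag{10}$$

By (5), the convex set $(x+C)\cap B$ avoids $F$. All these sets contain $y_0$, so they lie in the same $\Omega_j$. The triple $(x_0,0,0)$ shows that $j=3-i$.

By (9), $C\subseteq C(\psi'(x),3\varepsilon)$. Hence every pair $(x,\psi'(x))$ arising from $M$ points into $\Omega_{3-i}$ and is reversing. Lemma 3.1 with $a=\psi'(x)$, $c=2\varepsilon$ and $c'=3\varepsilon$ now gives (3).

By Lemma 3.2 there is a triple in $M$ such that $x_1=x$ and $q_1=\psi'(x)$ satisfy $\|q_1\|\ge2\|q_0\|$. Inequality (8) is (10). Finally, $(\psi_0+\varphi)'(x)\in\|q_0\|D$ and $\chi'(x)\in\mathbb R_+D$. So $q_1$ is a positive multiple of an element of $D$, and its direction differs from $\nu$ by at most $2\kappa$. This proves (7). □

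We can now show that every disconnection of $\Gamma$ involves one of the two phenomena seen in Example 2.1.

**Theorem 3.1:** *Let $X^*$ be separable, let $f:U\to\mathbb R$ be lower semicontinuous, and let $\Gamma$ be split as in (1). Then the interface $F$ is nonempty, and at least one of the following holds:*

1. *$\partial^-f(x)=\emptyset$ for all $x$ in a residual subset of $F$.*
2. *$F$ contains a wall point of $f$.*

*Proof:* Suppose that the first statement fails. Subtracting a continuous linear functional changes neither $F$ nor the wall points, so by Lemma 3.3 we may assume (5) and (6).

Repeated use of Lemma 3.4 gives reversing pairs $(x_k,q_k)$ and radii $\rho_k$ with

$$\rho_{k+1}\le\rho_k/2,\qquad\|x_{k+1}-x_k\|\le2^{-k-2}\rho_k,$$

such that (7) and (8) hold with the indices $k,k+1$ and the radius $\rho_k$. We take the closed ball of radius $\rho_0$ around $x_0$ inside $V$. Then $x_k\to x\in F\cap V$ and $\|x-x_k\|\le2^{-k-1}\rho_k$. By (7), the functionals $\nu_k=q_k/\|q_k\|$ converge to some $\nu$ of norm one.

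Fix $c>0$. For a small $v\in C(\nu,c)$ choose $k$ with $\rho_{k+1}/2<\|v\|\le\rho_k/2$, and put $w=x+v-x_{k+1}$. Then

$$\|x+v-x_k\|\le\rho_k,\qquad\|w-v\|=\|x-x_{k+1}\|\le2^{-k-1}\|v\| .$$

As $v\to0$ we have $k\to\infty$. So eventually $\langle\nu_k,w\rangle\ge c\|v\|/2$ and $w\in C(q_k,5\varepsilon)$. From (8) and (5) we obtain

$$f(x+v)\ge f(x_{k+1})+\tfrac3{10}c\,\|q_k\|\,\|v\|\ge f(x)+\big(\tfrac3{10}c\,\|q_k\|-\varepsilon\big)\|v\| .$$

Since $\|q_k\|\to\infty$, $x$ is a wall point. □

**Theorem 3.2 (Darboux theorem):** *Let $U$ be a connected open subset of an Asplund space, and let $f:U\to\mathbb R$ be such that $\partial^-f(x)$ is nonempty and bounded for every $x\in U$. Then the graph of $\partial^-f$ is connected in $X\times X^*$.*

*Proof:* By properties 1 and 2, $f$ is lower semicontinuous and has no wall points. If $X^*$ is separable, Theorem 3.1 therefore excludes a splitting (1).

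In the general case suppose that (1) holds. The projections $P_1,P_2$ partition the connected set $U$, so some open ball $W\subseteq U$ contains points $x_1\in P_1$ and $x_2\in P_2$. Take $Y\ni x_1,x_2$ and $Z$ from property 7. The restriction of $f$ to $W\cap Y$ has nonempty and bounded subdifferentials, so its subdifferential graph is connected by the separable case. The isometry $Y^*\to Z$ maps this graph onto a connected subset of $\Gamma$ which contains pairs over $x_1$ and over $x_2$. This contradicts (1). □

The bound on $\partial^-f(x)$ may depend on $x$ in any way. In particular, the range of $\partial^-f$ is connected, and every continuous function $H(x,q)$ maps $\Gamma$ onto an interval.

We return to $\mathbb R^p$. For Lipschitzian functions, subgradients may be missing on a thin set.

**Theorem 3.3:** *Let $f$ be locally Lipschitzian on a connected open set $U\subseteq\mathbb R^p$, and put $N=\{x\in U\mid\partial^-f(x)=\emptyset\}$.*

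1. *If $N$ is thin, then the graph of $\partial^-f$ is connected.*
2. *If $\partial_af(z)$ is disconnected, then in every neighbourhood of $z$ the points $x\in N$ with disconnected $\partial_af(x)$ form a set which is not thin.*

*In particular, $\partial_af(z)$ is connected whenever $f$ has Dini subgradients at all points near $z$ outside a thin set.*

*Proof:* We first show that $N\cap F$ is not thin for any splitting (1). There are no wall points, so $N\cap F$ is residual in $F$ by Theorem 3.1. Assume that it is thin. By Baire's theorem there is an open set $W\subseteq U$ with

$$\emptyset\ne F\cap W\subseteq E,$$

where $E$ is closed and nowhere dense in a Lipschitz hypersurface $S$. Choose coordinates $x=(x',x_p)$ with $S=\{x_p=g(x')\}$. Shrinking $W$ around a point $y\in F$, we may assume that

$$W=\{x\mid\|x'-y'\|<r,\ |x_p-g(x')|<r\}.$$

The two sides of $S$ in $W$ are connected, and both adhere to every point of the nonempty set $W\cap S\setminus E$. So $W\setminus E$ is connected and lies, say, in $\Omega_1$. Hence the nonempty set $P_2\cap W$ is contained in $S$.

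Let $\nu$ be the last coordinate functional. Choose $c\in(0,1)$ such that $x+C(\nu,c)$ avoids $S$ for all $x\in S$, and fix $\kappa\in(c,1)$. Using property 3, form $M$ for a pair in $\Gamma_2$ and a small ball $B\subseteq W$ around its base point. Lemma 3.1 gives (3). By Lemma 3.2 the subgradients of $f$ are unbounded on $B$, which is impossible. Thus $N\cap F$ is not thin, and assertion 1 follows.

Now let the compact set $\partial_af(z)$ be disconnected. Split it into two nonempty compact parts, and take disjoint compact neighbourhoods $A_1,A_2$ of them. On every sufficiently small open ball around $z$, all Dini subgradients lie in $A_1\cup A_2$, and both sets occur. On such a ball, $\Gamma_i=\{(x,q)\in\Gamma\mid q\in A_i\}$ defines a splitting (1). At each point $x$ of its interface, $\partial_af(x)$ lies in $A_1\cup A_2$ and meets both sets. This proves assertion 2. □

The function $-|x_1|$ shows that a single hyperplane cannot be admitted as an exceptional set. Assertion 2 says that disconnectedness always spreads to nearby points. For semiconcave functions, related results on the propagation of singularities are given in [1].

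**Example 3.1:** Let $f(x)=\max_{t\in T}g_t(x)$ on $\mathbb R^p$, as in semi-infinite programming. Assume that the maximum is attained and that the $g_t$ are differentiable with a common Lipschitz constant. The index set is arbitrary, and the gradients need not be continuous, so $f$ need not be Clarke regular. For an active index $t$ one has $\nabla g_t(x)\in\partial^-f(x)$. Hence all sets $\partial_af(z)$ are connected. For minima, even of linear functions, every finite-dimensional compact type occurs [7].

Finally, the Darboux theorem accounts for all restrictions on the approximate subdifferential of a continuous function satisfying its hypotheses. The realization part below is an elementary bump construction, included to complete the characterization. A much finer construction, which realizes all continua with nonempty interior in the unit ball by a single differentiable function, is due to Daniilidis, Deville and Tapia-García [4].

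**Theorem 3.4:** *For $p\ge2$ and $K\subseteq\mathbb R^p$ the following are equivalent:*

1. *$K=\partial_af(0)$ for a continuous $f:\mathbb R^p\to\mathbb R$ whose Dini subdifferential is nonempty and bounded at every point.*
2. *$K$ is nonempty and closed, and either it is compact and connected or all its components are unbounded.*

*The function may be chosen differentiable, and also Lipschitzian if $K$ is compact.*

*Proof:* Assume 1. Then $K$ is nonempty and closed. By Theorem 3.2, the range of $\partial^-f$ over each open ball around $0$ is connected. The closures of these ranges in $\mathbb R^p\cup\{\infty\}$ form a nested family of continua. Their intersection is a continuum, and by continuity of $f$ it equals $K$ or $K\cup\{\infty\}$. In the second case, the boundary bumping theorem shows that each component of $K$ has $\infty$ in its closure.

Assume 2. Adding a linear function at the end, we may suppose that $0\in K$. Let $W_k$ be the open $1/k$-neighbourhood of $K$, united with $\{\|q\|>k\}$ if $K$ is unbounded. This set is open and connected. Choose a smooth curve $\gamma_k:\mathbb R\to W_k$ which vanishes outside $[-1,0]$ and passes within $1/k$ of each $q\in K$ with $\|q\|\le k$. Put

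$$b_k(x)=\langle\gamma_k(\delta_k\log\|x\|),x\rangle,\qquad b_k(0)=0 .$$

This function is smooth and is supported in the closed unit ball. For sufficiently small $\delta_k>0$, its gradient differs from $\gamma_k(\delta_k\log\|x\|)$ by less than $1/k$.

Take a unit vector $e$ and $r_k\in(0,2^{-k-2})$ with $r_k\sup|b_k|\le4^{-k}$. The terms of

$$f(x)=\sum_{k\ge1}r_k\,b_k\big((x-2^{-k}e)/r_k\big)$$

have disjoint supports. So $f$ is smooth away from $0$, and $f(x)=O(\|x\|^2)$. By construction, the finite limits of its gradients at $0$ are exactly the points of $K$. If $K$ is compact, the gradient is bounded. □

## 4 Conclusions

By Theorem 3.2, the Darboux property on Asplund spaces needs only the lower half of differentiability, provided each subdifferential is bounded. For Lipschitzian functions on $\mathbb R^p$, Theorem 3.3 turns this into a connectedness criterion of the kind sought in [7]. In contrast to the criterion given there, it is compatible with every continuum as the value of $\partial_af(z)$. It also shows that a disconnected approximate subdifferential of such a function always requires a non-thin set of points without Dini subgradients.

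Some questions are not settled here. The results of [9] and [11] for derivatives hold in arbitrary Banach spaces, and we do not know whether Theorem 3.2 does. Nor do we know whether thin sets in Theorem 3.3 can be replaced by arbitrary sets of $(p-1)$-dimensional Hausdorff measure zero. Theorem 3.4 solves the exact realization problem of [7] only within the class of functions named there, and not for all Lipschitzian functions.
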